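# Sharp Speed Limits for One-Step Path Following with the $LDL^T$ Direction and Other Scalar Formulations of Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $LDL^T$ formulation of a semidefinite program (SDP) replaces $X\succeq0$ by $n$ concave inequalities, and the multiplier matrix by $n$ scalars. We ask how fast the barrier parameter can then be reduced, with one Newton step per reduction, if primal feasible iterates are to stay near the central path. We obtain four results. (i) For strictly feasible, strictly complementary SDPs we find the exact stability threshold of the $LDL^T$ direction. At a primal nondegenerate solution of corank at least two, the critical reduction factor is $1/2$ with full steps and $1/3$ with damping. (ii) At such solutions, adaptive parameters and other multiplier updates cannot sustain smaller factors, except from a thin set of starting points. (iii) The same limits hold, on an open set of SDPs without equality constraints, for every formulation by finitely many smooth, concave, homogeneous, semialgebraic inequalities with a nondegenerate barrier. Without semialgebraicity the limits can be lowered, but at most by the factor $1-1/n$. (iv) In the setting of (i), one extra centering step per reduction restores local superlinear convergence.

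**Key words.** Semidefinite programming, $LDL^T$ factorization, interior point method, central path, local convergence.

**AMS subject classifications.** 65K05, 90C22, 90C51

## 1. Introduction

Consider the semidefinite program
$$
\min_{X\in\mathbb S^n}\ C\bullet X\quad\text{s.t.}\quad\mathcal A(X)=b,\quad X\succeq0,\tag{1}
$$
where $n\ge2$ and $\mathcal A(X)=(A_1\bullet X,\dots,A_m\bullet X)$. Every $X\succ0$ factors uniquely as $L\,\mathrm{Diag}(d(X))L^T$ with $L$ unit lower triangular. Fletcher [6] proposed to impose semidefiniteness through the pivots $d_i(X)$, which are concave. Benson and Vanderbei [3] solved the resulting nonlinear program by an interior point method. For constraints $g_i(X)\ge0$, $i=1,\dots,k$, such a method linearizes
$$
C+\mathcal A^*(\lambda)-\sum_i z_i\nabla g_i(X)=0,\qquad\mathcal A(X)=b,\qquad z_ig_i(X)=\mu.\tag{2}
$$
Raghunathan and Biegler [18] showed that for $g=d$ and dense data the Newton step, called the $LDL^T$ direction, costs as much as the Nesterov–Todd direction. Under nondegeneracy they proved that a lifted Newton system is nonsingular at the solution, as for the quadratically convergent AHO direction [2]. They proved no convergence rate. Their implementation halves $\mu$ at each outer iteration, and they leave faster barrier strategies open.

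For regular smooth nonlinear programs, one primal-dual Newton step per value of $\mu$ eventually suffices, even when $\mu$ decreases superlinearly [7]. This theory does not apply here, because pivots are in general not differentiable at singular matrices. It also fails for the primal barrier method [20]. Superlinear convergence results for SDP use a matrix multiplier [11, 12, 13, 15] or a barrier predictor with recentering [14].

The closest precedent we know for our results concerns affine scaling in linear programming. There the step fraction $2/3$ guarantees convergence of the dual estimates [19], and Hall and Vanderbei [9] showed by a fixed point argument that it is sharp. We also rescale the iterates so that convergence along a ray becomes a fixed point.

### 1.1. Focus of the paper and our contributions

We ask: *what does it cost to replace the multiplier matrix by scalars, and can a better choice of scalar inequalities avoid the cost?*

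A small example shows the phenomenon. Take $n=2$, $C=I$, no equality constraints and $z_2=1$. The central path has $L_{21}=0$. A full $LDL^T$ step keeps $z_2=1$ and gives
$$
L_{21}^+=\bigl(1-X_{11}/X_{11}^+\bigr)L_{21}.
$$
So the deviation from the path grows whenever $X_{11}$ is more than halved.

We show that the constant $1/2$ is peculiar neither to this example nor to the pivots. Stability is governed by one number, the share of the barrier Hessian that comes from the curvature of the constraints. This share cannot be kept small, however many inequalities are used.

Table 1 lists the consequences for prescribed parameter sequences with $\mu_{l+1}/\mu_l\to\rho$. Formulations and stability are defined in §2. The last three rows refer to the problems $\min\{C\bullet X:X\succeq0\}$.

*Table 1: Reduction factors $\rho$ that are unstable.*

| Formulation | Problems | Full steps | Any step length in $(0,1]$ |
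|---|---|---|---|
| $LDL^T$ | strictly feasible, strictly complementary, primal nondegenerate, corank $\ge2$ | $\rho<\frac12$ (sharp) | $\rho<\frac13$ (sharp) |
| $k<n(n+1)/2$ | all $C\succ0$ | $\rho<\frac12$ | $\rho<\frac13$ |
| semialgebraic | an open set of $C$, depending on the parameters | $\rho<\frac12$ | $\rho<\frac13$ |
| arbitrary | an open set of $C$ | $\rho\le\frac12(1-\frac1n)$ | $\rho\le\frac13(1-\frac1n)$ |

Thus every formulation in our class has problems on which all superlinear schedules are unstable. Among the semialgebraic formulations, $LDL^T$ has the best possible worst-case threshold.

These results are local. Instability means that almost all runs leave a fixed neighborhood of the path, and we make no claim about what they do afterwards.

### 1.2. Organization of the paper

§2 defines the iteration and its stability. §3 bounds the curvature share, and §4 derives the limits for general formulations. §5 studies the $LDL^T$ factors along the central path. §6 treats the $LDL^T$ direction with equality constraints, adaptive rules and centering steps. §7 concludes.

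### 1.3. Notation

$\mathbb S^n_{++}$ is the cone of positive definite matrices. We write $\bullet$ for the trace inner product, $\circ$ for the entrywise product and $\mathbf 1$ for the vector of ones. Matrices carry the Frobenius norm. The matrix $\mathrm{off}\,H$ is $H$ with its diagonal set to zero. Hessians act as self-adjoint operators on $\mathbb S^n$, and $\mathrm{spr}$ denotes the spectral radius.

## 2. Scalar Formulations and Stability

**Definition 2.1.** A *formulation* is a smooth map $g:\mathbb S^n_{++}\to\mathbb R^k_{++}$ whose components are concave and homogeneous of degree one. Its barrier $F=-\sum_i\ln g_i$ is required to have positive definite Hessian and to tend to $+\infty$ at every boundary point of the cone.

Examples are $g=d$ (see [18, §3]) and $g=(\det X)^{1/n}$. Put
$$
F_w=-\sum_iw_i\ln g_i,\qquad (B(X)H)_i=\frac{\nabla g_i(X)\bullet H}{g_i(X)},\qquad Q(X)=-\sum_i\frac{\nabla^2g_i(X)}{g_i(X)}\succeq0 .
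$$
Then $\nabla^2F=B^*B+Q$, and $\nabla^2F_w\succ0$ for $w>0$. The *curvature share* at $X$ is the continuous function
$$
q(X)=\max_{H\ne0}\frac{H\bullet QH}{H\bullet\nabla^2F\,H}=1-\min_{H\ne0}\frac{\|BH\|^2}{H\bullet\nabla^2F\,H}\in[0,1].\tag{3}
$$

### 2.1. The iteration

Let $X\succ0$ satisfy $\mathcal A(X)=b$, let $z>0$, and put $w=z\circ g(X)$. The Newton step for (2) with target $\sigma\mu$ does not depend on $\lambda$. It is the unique solution of
$$
\begin{gathered}
\Delta X\in\ker\mathcal A,\qquad\nabla^2F_w(X)\Delta X+C+\sigma\mu\nabla F(X)\perp\ker\mathcal A,\\
\Delta z_i/z_i=\sigma\mu/w_i-1-(B(X)\Delta X)_i .
\end{gathered}\tag{4}
$$
With target $\sigma_l\mu_l$ at step $l$, we iterate
$$
(X^{l+1},z^{l+1})=(X^l,z^l)+\alpha_l(\Delta X^l,\Delta z^l),\qquad\mu_{l+1}=\rho_l\mu_l,\qquad\rho_l=1-\alpha_l(1-\sigma_l).
$$
A *schedule* consists of $\mu_0>0$ and a prescribed sequence $(\alpha_l,\sigma_l)\in(0,1]^2$ whose limit $(\alpha,\sigma)$ exists and satisfies $\rho:=1-\alpha(1-\sigma)<1$. Superlinear schedules are the case $(\alpha,\sigma)=(1,0)$.

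Let $(X^\mu,z^\mu)$ solve (2), and let $R_\mu$ be the lower triangular Cholesky factor of $X^\mu$. The *deviation* $s=(H,\zeta)$ of $(X,z)$ at parameter $\mu$ is defined by
$$
X=R_\mu(I+H)R_\mu^T,\qquad z=z^\mu\circ(\mathbf 1+\zeta).\tag{5}
$$
Points with $\|s\|<1$ are interior.

**Definition 2.2.**

- A schedule is *stable* if for each $\beta\in(0,1)$ there are $\beta_0>0$ and $l_0$ with the following property. Every run started at an index $l\ge l_0$ with $\|s^l\|\le\beta_0$ satisfies $\|s^j\|\le\beta$ for all $j\ge l$, and $s^j\to0$.
- A schedule is *unstable* if there are $\beta\in(0,1)$ and $l_0$ with the following property. For each $l\ge l_0$, the starting points whose runs satisfy $\|s^j\|\le\beta$ for all $j\ge l$ form a null set in $\{X:\mathcal A(X)=b\}\times\mathbb R^k$.

### 2.2. Linearization

The first lemma adapts the standard argument behind center-stable manifolds [10] so that it covers $\rho=0$.

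**Lemma 2.3.** *Let $\Psi_l\to\Psi$ in $C^1$ near the origin of a Euclidean space, with $\Psi(0)=0$ and $M=\Psi'(0)$. Let $0<\rho_l\to\rho$. The iteration $\rho_ls^{l+1}=\Psi_l(s^l)$ is stable if $\mathrm{spr}(M)<\rho$ and unstable if $\mathrm{spr}(M)>\rho$.*

*Proof.* See Appendix A. ∎

From now on we write
$$
a=1-\alpha,\qquad t=\alpha(1-\sigma),\qquad\chi(q)=(\rho+a)(1+a)-2q(1-\rho)^2.\tag{6}
$$

**Lemma 2.4.** *Let $B$ be a linear map from a Euclidean space to $\mathbb R^k$ with $Q:=\mathrm{Id}-B^*B\succeq0$, and let $q=\mathrm{spr}(Q)$. Define*
$$
M(H,\zeta)=\bigl(aH+tU,\ \rho\,(a\zeta+t(\zeta-BU))\bigr),\qquad U=B^*\zeta-QH.\tag{7}
$$
*If $\chi(q)>0$ and $\sigma>0$, then $\mathrm{spr}(M)<\rho$. If $\chi(q)<0$, then $\mathrm{spr}(M)>\rho$.*

*Proof.* See Appendix B. ∎

The constants $1/2$ and $1/3$ come from the factorization
$$
\chi(1)=(2\rho-\alpha)(3-\alpha-\rho).\tag{8}
$$
The second factor is positive, so for $\alpha=1$ the sign changes at $\rho=1/2$. In general $\alpha\ge1-\rho$, so $\chi(1)<0$ whenever $\rho<1/3$. For $\rho\in(1/3,1)$, any $\alpha$ slightly above $1-\rho$ gives $\chi(1)>0$ and $\sigma>0$.

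We also need the derivative of a Newton map $N(v)=v+\Delta v$, where $\Phi'(v)\Delta v=-\Phi(v)$. Differentiating this equation gives
$$
\Phi'(v)\,N'(v)s=-\Phi''(v)[\Delta v,s].\tag{9}
$$

## 3. Lower Bounds on the Curvature Share

Adding many redundant linear inequalities makes $q$ as small as we like on a given compact set. This cannot be done on the whole cone.

**Theorem 3.1.** *Let $g$ be a formulation.*

*(a) If $k<n(n+1)/2$, then $q\equiv1$.*

*(b) If $g$ is semialgebraic, then $\sup q=1$.*

*(c) In all cases, $\sup q\ge\dfrac{n-1}{n+1}$.*

*Proof.* In (a), $B(X)$ has a nontrivial kernel.

For (b), let $\tau>0$, $u\in\mathbb R$ and
$$
X(\tau,u)=\begin{pmatrix}\tau+u^2&u\\u&1\end{pmatrix}\oplus I_{n-2}.
$$
We use Puiseux's theorem with a parameter [16]. Near $(0,u_0)$, for generic $u_0$, a positive semialgebraic function of $(\tau,u)$ equals $\tau^e\phi(\tau^{1/r},u)$, where $e\in\mathbb Q$, $r\in\mathbb N$, and $\phi$ is analytic and positive at $(0,u_0)$. Applying this to every $g_i(X(\tau,u))$ gives
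$$
F(X(\tau,u))=-e\ln\tau+\psi(\tau^{1/r},u)
$$
with $\psi$ analytic. Here $e>0$ because $F\to\infty$ as $\tau\to0$.

Take $H=\partial_uX$ at $u=u_0$. The entries $(BH)_i=\partial_u\ln g_i$ stay bounded as $\tau\to0$. Since $\partial_u^2X=2\partial_\tau X$,
$$
H\bullet\nabla^2F\,H=\partial_u^2F-2\partial_\tau F=\frac{2e+o(1)}{\tau}\to\infty .
$$
By (3), $q(X(\tau,u_0))\to1$.

For (c), suppose that $B^*B\succeq c\,\nabla^2F$ everywhere, with $c>2/(n+1)$. Restrict all functions to the affine slice
$$
X(u)=\begin{pmatrix}1+u_1&\bar u^T\\\bar u&(1-u_1)I_{n-1}\end{pmatrix},\qquad u=(u_1,\bar u)\in\mathbb R^n .
$$
This matrix is positive definite exactly when $\|u\|<1$. Derivatives now refer to $u$. With $v_i=-\nabla\ln g_i(u)$ we have $\sum v_i=\nabla F$ and $\sum v_iv_i^T\succeq c\,\nabla^2F$.

The tangent plane of $g_i$ at $u$ lies above $g_i$, so it is positive on the unit ball. Thus $1-v_i^T(y-u)>0$ for all $\|y\|<1$, which gives
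$$
\|v_i\|\le1+v_i^Tu.\tag{10}
$$
Squaring yields $v_i^T(I-uu^T)v_i\le1+2v_i^Tu$. Since $I-uu^T\succeq0$, summation over $i$ gives
$$
c\,(I-uu^T)\bullet\nabla^2F\le k+2u^T\nabla F .
$$
Let $f(r)$ be the mean of $F$ over the sphere $\|u\|=r$. Averaging the last inequality over this sphere gives
$$
c\Bigl[(1-r^2)f''+\frac{n-1}{r}f'\Bigr]\le k+2rf' .
$$
The function $f$ is convex and tends to $\infty$ as $r\to1$. Hence $f'\to\infty$, and
$$
\limsup_{r\to1}\ (1-r)\frac{f''}{f'}\le\frac1c-\frac{n-1}2<1 .
$$
So $f'=O((1-r)^{-\theta})$ for some $\theta<1$. Then $f$ is bounded, a contradiction. ∎

Part (b) needs its hypothesis, and the constant in (c) is optimal once a continuum of inequalities is allowed.

**Proposition 3.2.** *(a) For every $n$ there is a formulation with $\sup q<1$.*

*(b) Let $g$ be a random smooth positive concave function of degree one. Suppose $F=-\mathbb E\ln g$ is smooth and has the properties in Definition 2.1. Define $q$ by the last expression in (3), with $\|BH\|^2=\mathbb E(\nabla g\bullet H/g)^2$. Then the infimum of $\sup q$ over all such $g$ equals $(n-1)/(n+1)$.*

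*Proof.* See Appendix C. ∎

## 4. Speed Limits for General Formulations

We test a formulation on the problems
$$
\min\ C\bullet X\quad\text{s.t.}\quad X\succeq0,\qquad\text{where }C\succ0.\tag{11}
$$
They are strictly feasible, strictly complementary and nondegenerate.

**Lemma 4.1.** *For $w>0$, the map $-\nabla F_w$ is a diffeomorphism of $\mathbb S^n_{++}$ onto itself.*

*Proof.* Concavity and homogeneity give $\nabla g_i(\bar X)\bullet X\ge g_i(X)>0$ for all $X,\bar X\succ0$. So the values of $-\nabla F_w$ are positive semidefinite. The map is an injective local diffeomorphism because $\nabla^2F_w\succ0$. Its image is therefore open and lies in $\mathbb S^n_{++}$.

The same inequality gives $g_i(X)=O(\|X\|)$. For $C\succ0$, the function $C\bullet X+F_w(X)$ thus tends to $\infty$ at the boundary and at infinity, and it has a minimizer. ∎

**Lemma 4.2.** *Let $C=-\nabla F(\bar X)$. On (11), a schedule is stable if $\chi(q(\bar X))>0$ and $\sigma>0$, and unstable if $\chi(q(\bar X))<0$.*

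*Proof.* Scale the $g_i$ so that $g(\bar X)=\mathbf 1$, which does not affect deviations. Then $X^\mu=\mu\bar X$ and $z^\mu=\mathbf 1$. In the variable $Y=X/\mu$ we apply Newton's method to
$$
\Phi(Y,z)=\Bigl(C-\sum z_i\nabla g_i(Y),\ z\circ g(Y)-\sigma\mathbf 1\Bigr).
$$
Evaluate $B$ and $Q$ at $\bar X$. By homogeneity, $B\bar X=\mathbf 1$, $Q\bar X=0$, and
$$
\Phi'(\tau\bar X,\mathbf 1)(H,\zeta)=(\tau^{-1}QH-B^*\zeta,\ BH+\tau\zeta).
$$
So the Newton step at $(\bar X,\mathbf 1)$ is $-(1-\sigma)(\bar X,0)$. By (9), the derivative $(H,\zeta)\mapsto(H',\zeta')$ of the Newton map satisfies
$$
QH'-B^*\zeta'=-(1-\sigma)QH,\qquad BH'+\zeta'=(1-\sigma)\zeta .
$$
Take gradients and adjoints in the inner product $\nabla^2F(\bar X)$. Then $B^*B+Q=\mathrm{Id}$ and $\mathrm{spr}(Q)=q(\bar X)$. With $U$ as in (7), the solution is $H'=(1-\sigma)U$ and $\zeta'=(1-\sigma)(\zeta-BU)$.

Up to a fixed linear isomorphism, the deviation is $s=(Y-\bar X,z-\mathbf 1)$. It obeys
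$$
\rho_ls^{l+1}=\bigl(Y+\alpha_l\Delta Y-\rho_l\bar X,\ \rho_l(z+\alpha_l\Delta z-\mathbf 1)\bigr).
$$
The right side is smooth in $(s^l,\alpha_l,\sigma_l)$ and vanishes at $s^l=0$. Its limiting derivative there is (7). Lemmas 2.3 and 2.4 apply. ∎

**Theorem 4.3.** *Let $g$ be a formulation, applied to (11).*

*(a) If $k<n(n+1)/2$, every schedule with $\alpha>2\rho$ is unstable for all $C\succ0$.*

*(b) If $g$ is semialgebraic, each schedule with $\alpha>2\rho$ is unstable on a nonempty open set of $C$.*

*(c) There is a nonempty open set of $C$ on which every schedule with $\rho\le\frac{n-1}{3n}$ is unstable, as is every schedule with $\alpha=1$ and $\rho\le\frac{n-1}{2n}$.*

*Proof.* Parts (a) and (b) follow from (8), Theorem 3.1, and Lemmas 4.1 and 4.2.

For (c), note that $a\le\rho$. Hence $\chi(q)<0$ whenever $q>\rho(1+\rho)/(1-\rho)^2$. If $\alpha=1$, then $q>\rho/(2(1-\rho)^2)$ suffices. Both bounds increase with $\rho$. At $\rho=\frac{n-1}{3n}$ and $\rho=\frac{n-1}{2n}$, respectively, they equal
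$$
\frac{(n-1)(4n-1)}{(2n+1)^2}\qquad\text{and}\qquad\frac{n(n-1)}{(n+1)^2}.
$$
Both numbers are less than $\frac{n-1}{n+1}$. By Theorem 3.1(c), $q$ exceeds them on a nonempty open set. Take the image of this set under $-\nabla F$. ∎

By Lemma 4.2, the formulation of Proposition 3.2(a) allows full steps with some $\rho<1/2$, and damped steps with some $\rho<1/3$, on all problems (11). So (b) fails without semialgebraicity.

The limit $1/3$ survives two further changes. One is the use of separate primal and dual step lengths. The other is the use of constraints $g_i^{r_i}\ge0$, which include the leading principal minors. The central path may then fail to be an orbit, so we consider all geometric orbits.

**Theorem 4.4.** *Let $g$ be a semialgebraic formulation. Fix $r\in\mathbb R^k_{++}$, step lengths $\alpha_p,\alpha_d\in(0,1]$ for $X$ and $z$, and $\rho\in(0,1/3)$. Apply Newton's method to (11) with constraints $g_i^{r_i}\ge0$ and target $\rho^l$ at step $l$. The iteration is autonomous in the variables*
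$$
Y=\rho^{-l}X^l,\qquad w_i=\rho^{-l}r_iz_i^l\,g_i(X^l)^{r_i}.
$$
*For a nonempty open set of $C$, every fixed point with $Y\succ0$ and $w>0$ is unstable.*

*Proof.* See Appendix D. ∎

## 5. Central Path

We now take $g=d$ and return to (1). In §5 and §6 we make the following assumptions.

**(H1)** The $A_j$ are linearly independent, and (1) and its dual are strictly feasible.

**(H2)** A strictly complementary solution exists.

Write $X^\mu=L_\mu\mathrm{Diag}(d^\mu)L_\mu^T$. The solution of (2) is the usual central path, and $S^\mu=\mu(X^\mu)^{-1}=L_\mu^{-T}\mathrm{Diag}(z^\mu)L_\mu^{-1}$ [18, Theorem 5.1]. Halická [8] proved that under (H1) and (H2) the pair $(X^\mu,S^\mu)$ extends analytically to $\mu=0$. Denote its limit by $(X^*,S^*)$, and let $p=\operatorname{rank}X^*$.

The next lemma verifies, for every ordering of the rows, the limit condition raised in [18, Remark 5.1]. For related results on paths defined through Cholesky factors, see Chua [5].

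**Lemma 5.1.** *The functions $L_\mu,d^\mu,z^\mu$ are analytic at $\mu=0$. Their limits $L_*,d^*,z^*$ satisfy $d^*\circ z^*=0$ and $d^*+z^*>0$.*

*Proof.* Let $W$ be the Schur complement of the leading block of order $i-1$ in $X^\mu$. Then $d_i^\mu=W_{ii}$ and $(L_\mu)_{ji}=W_{ji}/W_{ii}$. The entries of $W$ are meromorphic and bounded, hence analytic at $0$. Since $W^{-1}$ is a principal submatrix of $S^\mu/\mu$, we have $d_i^\mu\ge\mu/\|S^\mu\|$.

So a zero of $d_i^\mu$ at $0$ is simple. If there is one, then $W(0)\succeq0$ forces $W_{ji}(0)=0$. Thus $(L_\mu)_{ji}$ and $z_i^\mu=\mu/d_i^\mu$ are analytic, and exactly one of $d_i^*,z_i^*$ is positive. ∎

Let $\mathcal B=\{i:d_i^*>0\}$ and $\mathcal N=\{i:z_i^*>0\}$, so that $|\mathcal N|=n-p$. Let $\mathbf j$ be the indicator vector of $\mathcal N$, and $J=\mathrm{Diag}(\mathbf j)$. We split $H=H_{\mathcal{BB}}+H_{\mathcal{BN}}+H_{\mathcal{NN}}$ into symmetric matrices supported on the indicated blocks. Likewise, $\zeta=\zeta_{\mathcal B}+\zeta_{\mathcal N}$. Define
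$$
\begin{gathered}
V=L_*^{-T}\mathrm{Diag}(z^*)^{1/2},\qquad\mathcal M=\{V^TZV:Z\in\ker\mathcal A\},\\
q^*=\max\{\|\mathrm{off}\,W\|^2:W\in\mathcal M,\ \|W\|\le1\}.
\end{gathered}\tag{12}
$$
The nonzero columns of $V$ form a basis of $\ker X^*$. Hence primal nondegeneracy of $X^*$ in the sense of [1] says exactly that $\mathcal M$ is the whole $\mathcal{NN}$ block. In that case $q^*=1$ if $n-p\ge2$. If $n-p\le1$, then $q^*=0$.

Let $P_\mu$ be the orthogonal projector onto $\mathcal L_\mu=R_\mu^{-1}(\ker\mathcal A)R_\mu^{-T}$, and let $\Gamma_\rho=I-J+\rho^{-1/2}J$.

**Lemma 5.2.** *As $\mu\to0$, the following hold.*

*(a) $R_{\rho\mu}^{-1}R_\mu=\Gamma_\rho(I+O(\sqrt\mu))$, uniformly in $\rho\in(0,1]$.*

*(b) $P_\mu=P_0+O(\sqrt\mu)$. The range $\mathcal L_0$ of $P_0$ is the direct sum of its intersections with the three blocks, and its $\mathcal{NN}$ part is $\mathcal M$.*

*(c) $P_0I=J$.*

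*Proof.* With $D_\mu=\mathrm{Diag}(d^\mu)$, we have
$$
R_{\rho\mu}^{-1}R_\mu=(D_{\rho\mu}^{-1}D_\mu)^{1/2}\cdot D_\mu^{-1/2}(L_{\rho\mu}^{-1}L_\mu)D_\mu^{1/2}.
$$
By Lemma 5.1, the first factor is $\Gamma_\rho(I+O(\mu))$. Also $L_{\rho\mu}^{-1}L_\mu=I+O(\mu)$ and $D_\mu^{-1/2}=O(\mu^{-1/2})$. This proves (a).

The projector $P_\mu$ is bounded and meromorphic in $\sqrt\mu$, hence analytic in $\sqrt\mu$. Congruence by $R_{\rho\mu}^{-1}R_\mu$ maps $\mathcal L_\mu$ onto $\mathcal L_{\rho\mu}$, so $\Gamma_\rho\mathcal L_0\Gamma_\rho=\mathcal L_0$. For $\rho<1$, congruence by $\Gamma_\rho$ acts on the three blocks by distinct scalars. Therefore $\mathcal L_0$ splits.

Next, $\sqrt\mu R_\mu^{-T}\to V$, which gives $\mathcal M\subseteq\mathcal L_0$. Also
$$
\mu^{-1/2}V^TR_\mu=\mathrm{Diag}(z^*)^{1/2}(I+O(\mu))\mathrm{Diag}(z^\mu)^{-1/2}\to J .
$$
For $H\in\mathcal L_0$, the matrices $\mu^{-1}V^TR_\mu(P_\mu H)R_\mu^TV$ lie in $\mathcal M$ and tend to $H_{\mathcal{NN}}$. This proves (b).

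Differentiating $S^\mu=\mu(X^\mu)^{-1}$ gives
$$
I=\mu R_\mu^{-1}\dot X^\mu R_\mu^{-T}+R_\mu^T\dot S^\mu R_\mu .
$$
The two terms lie in $\mathcal L_\mu$ and $\mathcal L_\mu^\perp$. Their limits are supported on the $\mathcal{NN}$ and $\mathcal{BB}$ blocks, so these limits are $J$ and $I-J$. This proves (c). ∎

## 6. Speed Limit of the $LDL^T$ Direction

Put $Y=I+H$ and $\hat z=\mathbf 1+\zeta$ in (5). We have $d(R_\mu YR_\mu^T)=d^\mu\circ d(Y)$ and $R_\mu^TS^\mu R_\mu=\mu I$. So the $LDL^T$ direction becomes the Newton step on $(I+\mathcal L_\mu)\times\mathbb R^n$ for
$$
\Phi(Y,\hat z)=\Bigl(P\bigl(I-\textstyle\sum\hat z_i\nabla d_i(Y)\bigr),\ \hat z\circ d(Y)-\sigma\mathbf 1\Bigr),\qquad P=P_\mu .\tag{13}
$$
By (4), with $w=\hat z\circ d(Y)$,
$$
\Delta Y=-\bigl(P\,\nabla^2F_w(Y)P+\mathrm{Id}-P\bigr)^{-1}P(I-\sigma Y^{-1}).\tag{14}
$$
Thus $(\Delta Y,\Delta\hat z)$ is a smooth function of $(P,Y,\hat z,\sigma)$. After a step of length $\alpha$, the deviation at parameter $\rho\mu$ is given by
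$$
I+H^+=G(Y+\alpha\Delta Y)G^T,\qquad1+\zeta_i^+=\frac{z_i^\mu}{z_i^{\rho\mu}}(\hat z_i+\alpha\Delta\hat z_i),\qquad G=R_{\rho\mu}^{-1}R_\mu .\tag{15}
$$

### 6.1. Prescribed schedules

**Theorem 6.1.** *Assume (H1) and (H2). For the $LDL^T$ direction, a schedule is stable if $\chi(q^*)>0$ and $\sigma>0$, and unstable if $\chi(q^*)<0$. In particular:*

*(a) every schedule with $\alpha<2\rho$ and $\sigma>0$ is stable;*

*(b) if $X^*$ is primal nondegenerate and $n-p\ge2$, every schedule with $\alpha>2\rho$ is unstable.*

*Proof.* Identify $\mathcal L_\mu$ with $\mathcal L_0$ through $P_0$. By Lemmas 5.1 and 5.2, the factors in (15) satisfy
$$
\sqrt{\rho_l}\,G\to\sqrt\rho\,(I-J)+J,\qquad\rho_l\,z_i^{\mu_l}/z_i^{\mu_{l+1}}\to1-\mathbf j_i+\rho\,\mathbf j_i .\tag{16}
$$
Hence the maps $s^l\mapsto\rho_ls^{l+1}$ converge in $C^1$. Their limit $\Psi$ is built from (16) and the Newton step with $P=P_0$.

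At a diagonal $Y$, [18, Lemmas 3.1 and 3.4] give
$$
\Phi'(H,\zeta)=\bigl(P(K\circ\mathrm{off}\,H-\mathrm{Diag}\,\zeta),\ \hat z\circ\mathrm{diag}\,H+d\circ\zeta\bigr),\qquad K_{ij}=\frac{\hat z_{\max(i,j)}}{d_{\min(i,j)}},
$$
where $d=d(Y)$. By Lemma 5.2(c), the Newton step at $(I,\mathbf 1)$ is $-(1-\sigma)(J,\mathbf 1-\mathbf j)$. Together with (16), this gives $\Psi(0)=0$.

Along the direction $(J,\mathbf 1-\mathbf j)$, the matrix $Y$ stays diagonal. The entries of $K$ have derivative $1$, $0$ and $-1$ on the $\mathcal{BB}$, $\mathcal{BN}$ and $\mathcal{NN}$ blocks. So (9) reads
$$
\begin{aligned}
P_0(\mathrm{off}\,H'-\mathrm{Diag}\,\zeta')&=(1-\sigma)P_0(\mathrm{off}\,H_{\mathcal{BB}}-\mathrm{off}\,H_{\mathcal{NN}}),\\
\mathrm{diag}\,H'+\zeta'&=(1-\sigma)(\mathrm{diag}\,H_{\mathcal{BB}}+\zeta_{\mathcal N}).
\end{aligned}
$$
Apply $P_0\mathrm{Diag}$ to the second equation and add the first. By Lemma 5.2(b),
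$$
\begin{gathered}
H'=(1-\sigma)(H_{\mathcal{BB}}+U),\qquad\zeta'=(1-\sigma)(\zeta_{\mathcal N}-\mathrm{diag}\,U),\\
U=P_0(\mathrm{Diag}\,\zeta_{\mathcal N}-\mathrm{off}\,H_{\mathcal{NN}})\in\mathcal M .
\end{gathered}\tag{17}
$$
It follows that $\Psi'(0)$ multiplies $H_{\mathcal{BB}}$ by $\rho(1-\alpha\sigma)$, $H_{\mathcal{BN}}$ by $a\sqrt\rho$, and $\zeta_{\mathcal B}$ by $a$. When $\sigma>0$, these three numbers lie in $[0,\rho)$.

On $(H_{\mathcal{NN}},\zeta_{\mathcal N})$, $\Psi'(0)$ acts as (7), with $B=\mathrm{diag}$ and $Q=P_0\,\mathrm{off}$ on $\mathcal M$. Here $\mathrm{spr}(Q)=q^*$. Lemmas 2.3 and 2.4 give the criterion. Parts (a) and (b) follow from (8) and $q^*\le1$. ∎

### 6.2. Adaptive rules

Under nondegeneracy, the unstable part of the deviation is $\mathrm{off}\,H_{\mathcal{NN}}$. By (17), the multipliers have no first-order effect on it. This gives a bound for arbitrary multiplier updates. Write $x_l=\|\mathrm{off}\,H^l_{\mathcal{NN}}\|$ and $y_l=\|H^l_{\mathcal{BN}}\|$.

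**Theorem 6.2.** *Assume (H1), (H2), primal nondegeneracy and $n-p\ge2$. For $\bar\rho\in(0,1/3)$ and $\kappa\ge1$ there is $\beta>0$ with the following property. Let $(X^l,z^l,\mu_l)$, $0\le l\le r$, be primal feasible with $\|s^l\|\le\beta$. Suppose that for $l<r$,*
$$
X^{l+1}=X^l+\alpha_l\Delta X^l,\qquad0<\mu_{l+1}\le\bar\rho\mu_l,
$$
*where $\Delta X^l$ is the $LDL^T$ direction at $(X^l,z^l)$ with target $\sigma_l\mu_l$, and $\alpha_l,\sigma_l\in[0,1]$. If $\sqrt{\mu_0}\le\beta x_0$ and $y_0\le\kappa x_0$, then*
$$
\mu_r\ge\frac{x_0}{\beta}\,3^{-r}\mu_0,\qquad\text{and hence}\qquad r\le\frac{\ln(\beta/x_0)}{\ln(1/(3\bar\rho))}.
$$
*If all $\alpha_l=1$, the same holds for $\bar\rho<1/2$, with $2$ in place of $3$.*

No relation between $z^l$ and $z^{l+1}$ is assumed. The conditions on $x_0$ and $y_0$ exclude an arbitrarily small fraction of the neighborhood, if first $\kappa$ is taken large and then $\mu_0$ small.

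*Proof.* Let $\Pi H=H_{\mathcal{BN}}+\mathrm{off}\,H_{\mathcal{NN}}$. By nondegeneracy and Lemma 5.2(b), $\Pi$ commutes with $P_0$. We claim that
$$
\Pi(H+\Delta Y)=-(1-\sigma)\,\mathrm{off}\,H_{\mathcal{NN}}+O\bigl(\|s\|\,\|\Pi H\|+\sqrt\mu\bigr).\tag{18}
$$

First let $P=P_0$ and $H\in\mathcal L_0$. Congruences by diagonal sign matrices equal to $1$ on $\mathcal B$ preserve all pivots, and their average is $\mathrm{Id}-\Pi$. If $\Pi H=0$, they fix $Y$. Then $\Pi$ commutes with $\nabla^2F_w(Y)$, and (14) gives $\Pi\Delta Y=0$.

So the smooth function $\Pi(H+\Delta Y)+(1-\sigma)\,\mathrm{off}\,H_{\mathcal{NN}}$ vanishes wherever $\Pi H=0$. By (17), its derivative at $s=0$ is zero. It is therefore $O(\|s\|\|\Pi H\|)$. For $\mu>0$, replacing $(P_\mu,H)$ by $(P_0,P_0H)$ changes each term by $O(\sqrt\mu)$. This proves (18).

Now suppose that $\sqrt\mu\le\beta x$ and $y\le\kappa x$ at some step. Let $\rho=\mu^+/\mu$, and let $a,t$ be as in (6) for this step. The constants below depend only on the problem and on $\kappa$. By (15) and Lemma 5.2(a),
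$$
\Gamma_\rho^{-1}(I+H^+)\Gamma_\rho^{-1}=I+aH+\alpha(H+\Delta Y)+O(\sqrt\mu).\tag{19}
$$
Since $\Delta Y=-(1-\sigma)J+O(\beta)$, a diagonal entry of (19) in $\mathcal N$ shows that $\rho=1-t+O(\beta)$. Hence $a\le1-t\le\bar\rho+O(\beta)$. Applying $\Pi$ to (19) and using (18), we get
$$
\rho x^+\ge(t-a-O(\beta))\,x\ge(1-2\bar\rho-O(\beta))\,x,\qquad\sqrt\rho\,y^+\le(\bar\rho\kappa+O(\beta))\,x .
$$
For small $\beta$ this gives $\rho x^+\ge x/3$ and $\rho y^+\le\kappa x/3$. Thus $y^+\le\kappa x^+$ and $x^+\ge x$, so both hypotheses persist.

By induction, $\beta\mu_r\ge x_r\mu_r\ge3^{-r}x_0\mu_0$. The bound on $r$ follows from $\mu_r\le\bar\rho^{\,r}\mu_0$. For full steps $a=0$, and $\rho x^+\ge(1-\bar\rho-O(\beta))x\ge x/2$ when $\bar\rho<1/2$. The rest of the argument is the same. ∎

### 6.3. Centering steps

The limits above concern runs in which every step reduces $\mu$. Alternating with centering steps avoids them. The argument follows the pattern of [12] for matrix multipliers. The order $4/3$ also occurs in [15].

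**Proposition 6.3.** *Assume (H1) and (H2), and let $0<\theta<1/3$. For sufficiently small $\mu$, start from a primal feasible point with $\|s\|\le\mu$ and take two full $LDL^T$ steps with target $\mu^+=\mu^{1+\theta}$. Both iterates are interior, and the second has deviation of norm at most $\mu^+$.*

*Proof.* Put $\sigma=\mu^\theta$. From $s=0$, the first step is $-(1-\sigma)\mu(\dot X^\mu,\dot z^\mu)$. By analyticity it lands within $O(\mu^2)$ of $(X^{\sigma\mu},z^{\sigma\mu})$. The eigenvalues of $X^{\sigma\mu}$ and the entries of $z^{\sigma\mu}$ are at least a constant times $\sigma\mu$. So the new deviation is $O(\mu/\sigma)$.

By (15) and Lemmas 5.1 and 5.2, the map $s\mapsto\sigma s^+$ is uniformly Lipschitz near $0$. Thus $\|s^+\|=O(\mu^{1-\theta})$ whenever $\|s\|\le\mu$.

The second step is Newton's method for (13) with $\sigma=1$. Its root is $(I,\mathbf 1)$, and the Jacobian there is invertible uniformly in $P$. The resulting deviation is $O(\mu^{2-2\theta})=o(\mu^{1+\theta})$. ∎

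## 7. Conclusions

With one Newton step per barrier update, the $LDL^T$ direction has critical reduction factor $1/2$, or $1/3$ with damping, at strictly complementary, primal nondegenerate solutions of corank at least two. The factor used in the experiments of [18] is thus exactly the borderline for full steps. In the worst case no semialgebraic formulation in our class does better, and no formulation in the class gains more than the factor $1-1/n$. At such solutions a faster barrier strategy must change the structure of the iteration, for example by centering.

We have not decided stability when $\chi=0$. We also do not know whether finitely many inequalities can approach the constant in Theorem 3.1(c).

## Appendix A. Proof of Lemma 2.3

If $\mathrm{spr}(M)<\rho$, choose a norm in which $M$ has operator norm less than $\rho$. There is then $\theta<1$ such that, on a small ball and for large $l$,
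$$
\|s^{l+1}\|\le\theta\|s^l\|+\|\Psi_l(0)\|/\rho_l .
$$
The last term tends to zero, which gives stability.

Suppose $\mathrm{spr}(M)>\rho$. Split the space into invariant subspaces $E_u\oplus E_c$, where $E_u$ belongs to the eigenvalues of largest modulus. Choose $r>\rho$, $\varepsilon>0$ and norms such that $\|Mv\|\ge(r+2\varepsilon)\|v\|$ on $E_u$ and $\|Mv\|\le r\|v\|$ on $E_c$. Use the maximum of these norms on the sum. On a small closed ball and for large $l$, the map $\Psi_l-M$ is $\varepsilon$-Lipschitz, and $\rho_l\le r$.

Let $v$ be the difference of two runs that stay in the ball, and suppose $\|v_c\|\le\|v_u\|$. Then
$$
\rho_l\|v_u^+\|\ge(r+\varepsilon)\|v_u\|\ge\rho_l\|v_c^+\| .
$$
So the inequality persists, and $\|v_u\|$ grows by a factor of at least $1+\varepsilon/r$ at each step. This forces $v=0$. The closed set of starting points whose runs stay in the ball thus meets each translate of $E_u$ at most once. By Fubini's theorem it is null. ∎

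## Appendix B. Proof of Lemma 2.4

The singular value decomposition of $B$ splits $M$ into blocks. Each eigenvalue $\nu<1$ of $Q$ contributes
$$
\begin{pmatrix}a-t\nu&t\sqrt{1-\nu}\\\rho t\nu\sqrt{1-\nu}&\rho(a+t\nu)\end{pmatrix}.
$$
On $\ker B$, the map $M$ is the scalar $a-t$. On $\ker B^*$ it is $\rho(a+t)=\rho(1-\alpha\sigma)$. These two scalars are the eigenvalues of the displayed matrix for $\nu=1$.

If $\rho=0$, then $a=\sigma=0$, $t=1$ and $\chi(q)=-2q$. In this case $\mathrm{spr}(M)=q$, and the claim holds.

Let $\rho>0$. Using $t=1-\rho$, we find that the eigenvalues of the block are $\rho\xi$, where $\xi$ is a root of
$$
f(\xi)=(\rho\xi-a)(\xi-a)-\nu t^2(1-\xi).
$$
We have $f(a)\le0$, $f(1)=\alpha^2\sigma$ and $f(-1)=\chi(\nu)$. If $\chi(q)>0$ and $\sigma>0$, both roots lie in $(-1,1)$ for every $\nu\le q$, and so does $1-\alpha\sigma$.

If $\chi(q)<0$, there is a root below $-1$ for $\nu=q$. When $q=1$ this root is $(a-t)/\rho$, and it does occur because $\ker B\ne0$. ∎

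## Appendix C. Proof of Proposition 3.2

For (a), we use Borel's theorem [4] that $SL_n(\mathbb R)$ has a discrete, torsion-free, cocompact subgroup. Such a subgroup acts by congruence on $\{X\succ0:\det X=1\}$, and the quotient is a compact manifold. Take an immersion $(f_1,\dots,f_j)$ of the quotient into $\mathbb R^j$. Lift the $f_i$ to functions of degree zero on $\mathbb S^n_{++}$, and define
$$
g_{\pm i}(X)=(\det X)^{1/n}e^{\pm\varepsilon f_i(X)} .
$$
The barrier is a positive multiple of $-\ln\det X$. The Hessian of $g_{\pm i}$ annihilates $X$, and for $\varepsilon=0$ it is negative definite on $\{H:X^{-1}\bullet H=0\}$. By invariance and compactness this persists for small $\varepsilon>0$. So $g$ is a formulation.

The map $BH=(X^{-1}\bullet H/n\pm\varepsilon\nabla f_i\bullet H)_i$ is injective, so $q<1$ everywhere. Since $q$ descends to the compact quotient, $\sup q<1$.

For (b), the bound (10) justifies $\nabla F=-\mathbb E\nabla\ln g$ on the slice. The proof of Theorem 3.1(c) then applies with expectations in place of sums and $k=1$.

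To approach the bound, put $\gamma=(n-1)/2$, fix $\eta\in(0,1)$, and let $r=\gamma/\eta$. Let $(\xi_j,v_j)$ be a Poisson process with intensity $\xi^{-1-\eta}d\xi\,dv$, where $\xi>0$ and $dv$ is the uniform probability on the unit sphere of $\mathbb R^n$. Almost surely $\sum\xi_j<\infty$, and
$$
g(X)=\Bigl(\sum_j\xi_j(v_j^TXv_j)^{-r}\Bigr)^{-1/r}
$$
is smooth and of degree one. It is concave because it is a multiple of a power mean, with negative exponent, of linear functions.

For fixed $X$, the pairs $(\xi_j(v_j^TXv_j)^{-r},v_j)$ form a Poisson process with intensity $\xi^{-1-\eta}d\xi\,(v^TXv)^{-\gamma}dv$. Let $Z(X)=\int(v^TXv)^{-\gamma}dv$. Then $g(X)^{-r}$ is distributed as $Z(X)^{1/\eta}$ times a fixed positive stable variable, so
$$
F=\gamma^{-1}\ln Z+\text{const}.
$$
The integral $Z$ diverges at every singular $X\succeq0$, because $2\gamma$ is the dimension of the sphere. By Fatou's lemma, $F\to\infty$ at the boundary.

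Let $m_1,m_2$ be the first two moments of $h(v)=v^THv/v^TXv$ under the probability $(v^TXv)^{-\gamma}dv/Z(X)$. Differentiation gives
$$
H\bullet\nabla^2F\,H=(1+\gamma)m_2-\gamma m_1^2,
$$
which is positive for $H\ne0$.

Also $\nabla g\bullet H/g=\sum\pi_jh(v_j)$, where the $\pi_j$ are the normalized terms of the sum defining $g$, listed in decreasing order. The $v_j$ are then independent samples from the above probability, independent of $\pi$. The weights $\pi$ have the Poisson–Dirichlet law with parameters $(\eta,0)$, for which $\mathbb E\sum\pi_j^2=1-\eta$ [17]. Hence
$$
\|BH\|^2=(1-\eta)m_2+\eta m_1^2\ge\frac{1-\eta}{1+\gamma}\,H\bullet\nabla^2F\,H .
$$
So $q\le1-2(1-\eta)/(n+1)$ everywhere. Let $\eta\to0$. ∎

## Appendix D. Proof of Theorem 4.4

The elimination leading to (4) applies equally to the constraints $g_i^{r_i}$. In the variables $(Y,w)$ it gives
$$
\begin{gathered}
\nabla^2F_w(Y)(\rho Y^+-Y)=-\alpha_p\bigl(C+\nabla F_r(Y)\bigr),\\
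w_i^+=\rho^{r_i-1}\Bigl(\frac{g_i(Y^+)}{g_i(Y)}\Bigr)^{r_i}\Bigl[\alpha_dr_i+w_i\Bigl(1-\alpha_d+\frac{\alpha_dr_i}{\alpha_p}\bigl(1-\rho\,(B(Y)Y^+)_i\bigr)\Bigr)\Bigr].
\end{gathered}
$$
Put $t=1-\rho$ and $c_i=\rho^{r_i-1}(1-\alpha_d+\alpha_dr_it/\alpha_p)>0$. At a fixed point,
$$
(1-c_i)w_i=\rho^{r_i-1}\alpha_dr_i,\qquad C=-\nabla F_{r+tw/\alpha_p}(Y).
$$
If some $c_i\ge1$, there is no fixed point with $w>0$. Otherwise $w$ is determined and independent of $C$. By Lemma 4.1, $Y$ and $C$ then correspond under a diffeomorphism.

Let $(H,\omega)$ be a variation of $(Y,w)$. Homogeneity gives $\nabla^3F_w(Y)[Y]=-2\nabla^2F_w(Y)$ and $\nabla^2F_\omega(Y)Y=B^*\omega$. To first order, both $g_i(Y^+)/g_i(Y)$ and $(B(Y)Y^+)_i$ equal $1+(B(H^+-H))_i$. The linearized iteration is therefore
$$
\begin{gathered}
\nabla^2F_w\bigl(\rho H^++(1-2\rho)H\bigr)+\alpha_p\nabla^2F_r\,H=tB^*\omega,\\
\omega_i^+=c_i\omega_i+\kappa_i\,(B(H^+-H))_i ,
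\end{gathered}
$$
with constants $\kappa_i$ independent of $C$. A number $\xi\le-1$ is an eigenvalue whenever the self-adjoint operator
$$
T(\xi)=(\rho\xi+1-2\rho)\nabla^2F_w+\alpha_p\nabla^2F_r-tB^*\mathrm{Diag}\Bigl(\frac{\kappa_i(\xi-1)}{\xi-c_i}\Bigr)B
$$
is singular.

The operator $T(\xi)$ is negative definite for sufficiently negative $\xi$. Since $\rho<1/3$, we have $T(-1)\succeq c'\nabla^2F-c''B^*B$, with positive constants $c',c''$ independent of $Y$. By Theorem 3.1(b), $T(-1)$ has a positive eigenvalue on a nonempty open set of $Y$, and hence of $C$. On this set the largest eigenvalue of $T(\xi)$ vanishes at some $\xi<-1$. Lemma 2.3 with $\rho_l=1$ gives instability. ∎

## References

[1] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Math. Program., 77 (1997), pp. 111–128.

[2] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton, *Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results*, SIAM J. Optim., 8 (1998), pp. 746–768.

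[3] H. Y. Benson and R. J. Vanderbei, *Solving problems with semidefinite and related constraints using interior-point methods for nonlinear programming*, Math. Program., 95 (2003), pp. 279–302.

[4] A. Borel, *Compact Clifford–Klein forms of symmetric spaces*, Topology, 2 (1963), pp. 111–122.

[5] C. B. Chua, *Analyticity of weighted central paths and error bounds for semidefinite programming*, Math. Program., 115 (2008), pp. 239–271.

[6] R. Fletcher, *Semi-definite matrix constraints in optimization*, SIAM J. Control Optim., 23 (1985), pp. 493–513.

[7] N. I. M. Gould, D. Orban, A. Sartenaer, and Ph. L. Toint, *Superlinear convergence of primal-dual interior point algorithms for nonlinear programming*, SIAM J. Optim., 11 (2001), pp. 974–1002.

[8] M. Halická, *Analyticity of the central path at the boundary point in semidefinite programming*, European J. Oper. Res., 143 (2002), pp. 311–324.

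[9] L. A. Hall and R. J. Vanderbei, *Two-thirds is sharp for affine scaling*, Oper. Res. Lett., 13 (1993), pp. 197–201.

[10] M. W. Hirsch, C. C. Pugh, and M. Shub, *Invariant Manifolds*, Lecture Notes in Math. 583, Springer, 1977.

[11] M. Kojima, M. Shida, and S. Shindoh, *Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs*, Math. Program., 80 (1998), pp. 129–160.

[12] Z.-Q. Luo, J. F. Sturm, and S. Zhang, *Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming*, SIAM J. Optim., 8 (1998), pp. 59–81.

[13] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080, 2026.

[14] Yu. Nesterov and L. Tunçel, *Local superlinear convergence of polynomial-time interior-point methods for hyperbolic cone optimization problems*, arXiv:1412.1857, 2014.

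[15] T. Okuno, *Local convergence of primal-dual interior point methods for nonlinear semidefinite optimization using the Monteiro–Tsuchiya family of search directions*, arXiv:2009.03020, 2020.

[16] W. Pawłucki, *Le théorème de Puiseux pour une application sous-analytique*, Bull. Polish Acad. Sci. Math., 32 (1984), pp. 555–560.

[17] J. Pitman and M. Yor, *The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator*, Ann. Probab., 25 (1997), pp. 855–900.

[18] A. U. Raghunathan and L. T. Biegler, *$LDL^T$ direction interior point method for semidefinite programming*, SIAM J. Optim., 28 (2018), pp. 693–734.

[19] T. Tsuchiya and M. Muramatsu, *Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems*, SIAM J. Optim., 5 (1995), pp. 525–551.

[20] M. H. Wright, *Why a pure primal Newton barrier step may be infeasible*, SIAM J. Optim., 5 (1995), pp. 1–12.
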